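# Simultaneous input & state estimation in swing networks: the graphs which guarantee stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous input and state estimation is stable when the system from unknown inputs to measurements has no unstable zeros. In a partially known power network these zeros depend on the sensor placement and move with the operating point. For linearized lossless swing networks with angle measurements, we determine which placements have no unstable zero for any positive inertias, dampings and line weights. In the square case, with as many sensors as unknown injections, the necessary and sufficient condition is that disjoint paths join the injections to the sensors and that certain subgraphs, called non-benign rings, are absent. When it fails, the line weights alone can create an unstable zero, whatever the machines. The condition contains the even directed cycle problem and can be decided in polynomial time. In the non-square case, stability for almost all parameter values is also decidable in polynomial time, while stability for all parameter values is coNP-complete. The results concern continuous-time zeros and carry over to the discrete-time estimator for the implicit Euler model.

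## 1 Introduction

Simultaneous Input and State Estimation (SISE) recovers the state of a known system together with an input for which no model is offered [2–4]. Abooshahab, Alyaseen, Bitmead and Hovd [1] settled when the time-invariant algorithms are stable. In the square case the estimator inverts the system, and its poles are the system zeros. In the non-square case a detectability condition takes over. Both conditions amount to the absence of unstable invariant zeros, which is the strong detectability of Hautus [5].

The application behind [1] is a power network of which only a part is modeled [6]. Flows from the remainder enter as unknown injections, and the designer chooses the buses to be measured. The zeros depend on this choice and on parameters which change during operation. The estimator can be retuned after such a change, but the sensors stay where they are. So the designer needs to know which placements are stable for all parameter values.

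Partial answers exist. The zeros of single-input single-output consensus and swing networks are studied in [7–9]. A unique path from input to output gives minimum phase, and a long strong path beside a short weak one can destroy it. Structured systems theory gives the generic rank and the generic number of zeros [10,11], and disjoint paths are used in [12] to establish estimability of incomplete power system models. These results do not locate the zeros. Strong structural input and state observability [13] asks for exact recovery, which excludes even stable zeros. For poles, the corresponding question is the classical one of sign stability [14]. We know of no earlier necessary and sufficient graph condition for the zeros of swing networks.

### Contributions & organization

We give such a condition for any graph and any number of injections and sensors, and we determine the complexity of checking it. The central result is the square case. It shows that every instability can be traced to one cycle, along which two families of disjoint paths interfere. The polynomial-time test rests on the algorithm of Robertson, Seymour and Thomas [15] and McCuaig [16].

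Section 2 states the problem and ties it to [1]. Section 3 treats the square case and Section 4 the non-square case. Section 5 gives consequences for pole locations, richer bus models and sensor placement, and Section 6 concludes. The main proofs are in the Appendix.

## 2 Problem statement

Let $\mathcal G=(V,E)$ be a graph of $n$ buses joined by lines. Unknown injections enter at a set $S$ of $m$ *sources*, and angles are measured at a set $T$ of $p$ *sensors*:
$$
M_v\ddot\theta_v+D_v\dot\theta_v+\sum_u w_{uv}(\theta_v-\theta_u)=\begin{cases}d_v,&v\in S,\\0,&v\notin S,\end{cases}\qquad y=(\theta_v)_{v\in T}.\tag{1}
$$

**Assumption 1.** *The graph is simple and connected. The sets $S$ and $T$ are nonempty and may overlap. The parameters satisfy $M_v,D_v>0$, with $w_{uv}=w_{vu}>0$ on lines and $w_{uv}=0$ elsewhere.*

This describes a lossless network linearized at any operating point with line angle differences below $\pi/2$.

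Let $Z(s)$ be the symmetric matrix with off-diagonal entries $-w_{uv}$ and diagonal entries
$$
z_v=\zeta_v(s)+\sum_u w_{uv},\qquad \zeta_v(s)=M_vs^2+D_vs.
$$
Write $Z[\mathcal R,\mathcal C]$ for the submatrix with rows $\mathcal R$ and columns $\mathcal C$, and $Z[K]$ for $Z[K,K]$. Put
$$
X(s)=Z(s)[V\setminus S,\;V\setminus T].
$$
A *zero* is a point $s$ at which $X(s)$ has a nontrivial kernel. These are the invariant zeros of (1), with every $s$ counted as a zero if (1) is not left invertible. A zero is *unstable* if $\operatorname{Re}s\ge0$. The placement $(\mathcal G,S,T)$ is *robust* if no parameter values give an unstable zero.

To connect this with the discrete-time algorithm, write (1) as $\dot x=A_cx+G_cd$, $y=Cx$. The implicit Euler model with step $h$ has $A=(I-hA_c)^{-1}$ and $G=hAG_c$. SISE requires $\operatorname{rank}CG=m$. The output is then split so that $C_1G$ is invertible and $C_2G=0$. Put $\Pi=G(C_1G)^{-1}C_1$. Under the standing assumptions of [1], its Theorem 2 says that SISE is stable if and only if $[A(I-\Pi),C_2]$ is detectable.

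**Lemma 1.** *These rank and detectability conditions both hold if and only if (1) has no zero in the disc $|1-hs|\le1$.*

*Proof.* The matrix $CG=C(h^{-1}I-A_c)^{-1}G_c$ has rank $m$ exactly when $1/h$ is not a zero. For $\lambda\ne0$, the maps $x=(I-\Pi)\xi$ and $\xi=Ax/\lambda$ match the unobservable eigenvectors $\xi$ of the pair with the vectors $x\neq0$ satisfying $Cx=0$ and $(\lambda I-A)x\in\operatorname{range}G$. Such an $x$ exists exactly when $(1-\lambda^{-1})/h$ is a zero. □

The disc lies in the closed right half-plane. Conversely, replacing $(M_v,D_v)$ by $(\tau^2M_v,\tau D_v)$ divides every zero by $\tau$, so any zero with $\operatorname{Re}s>0$ can be moved inside the disc. All the instabilities constructed below are of this strict kind. Hence, for each fixed $h$, our criteria for all, or almost all, parameter values are also criteria for the SISE stability conditions.

## 3 Square case

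Throughout this section $p=m$.

### 3.1 Linkages and rings

A *linkage* is a family of $m$ vertex-disjoint paths from $S$ to $T$. A path may consist of a single bus. Once $S$ and $T$ are ordered, a linkage induces a permutation, whose sign we call the *sign* of the linkage.

A *ring of order* $q\ge1$ consists of:

- a cycle of $\mathcal G$ with $2q$ distinct marked buses $a_1,b_1,\dots,a_q,b_q$ in cyclic order;
- $m+q$ disjoint paths which meet the cycle only at marked buses. Of these, $q$ run from sources to the $a_i$, $q$ run from the $b_i$ to sensors, and $m-q$ join the remaining sources to the remaining sensors.

Color the segments $a_ib_i$ of the cycle red and the segments $a_{i+1}b_i$ blue, with indices modulo $q$. Either color completes the paths to a linkage. The signs of these two linkages differ by the factor $(-1)^{q-1}$.

The ring is *benign* if $q$ is odd, the red segments together contain at most one unmarked bus, and the blue segments together contain at most one unmarked bus.

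**Theorem 1.** *Subject to Assumption 1 and $p=m$, the following are equivalent.*

1. *The placement is robust.*
2. *For some one choice of inertias and dampings, no positive line weights give a zero with $\operatorname{Re}s>0$.*
3. *A linkage exists and every ring is benign.*

The proof is in the Appendix. The two ways of failing have different effects. An even ring carries two routes of opposite sign, which cancel at a real $s$. Two unmarked buses of one color supply enough phase lag for cancellation at a complex $s$. The substance of the theorem is that benign rings, however they overlap, never produce an unstable zero together.

The equivalence of 1 and 2 shows that the answer is the same when the machines are known, for instance when they are identical.

For example, a four-cycle with one source and one sensor is robust when they are opposite, and not when they are adjacent. A cycle of $2q$ buses, alternately sources and sensors, is robust exactly when $q$ is odd. With a single source there is a complete list. Recall that a *block* of a graph is a maximal connected subgraph with no cut vertex.

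**Corollary 1.** *Let there be one source and one sensor, at different buses. All paths between them cross the same blocks, entering each at a bus $a$ and leaving at a bus $b$. The placement is robust if and only if each of these blocks is either a union of $a$–$b$ paths of length at most two, or the Wheatstone bridge, that is, $K_4$ without the line $ab$.*

### 3.2 A polynomial-time test

There may be exponentially many rings. To avoid listing them, we decompose $X$.

Every square submatrix $Z[\mathcal R,\mathcal C]$ defines a smaller problem, which we call its *frame*. The frame has sources $\mathcal C\setminus\mathcal R$, sensors $\mathcal R\setminus\mathcal C$ and *interior* buses $\mathcal R\cap\mathcal C$. Its lines are those which supply an entry $-w_{uv}$ of the submatrix. Linkages and rings of a frame are defined as before. Those of the frame of $X$ are those of the placement, with the single-bus paths at $S\cap T$ omitted.

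If a linkage exists, row and column permutations bring the submatrix to block triangular form with fully indecomposable diagonal blocks. This is the Dulmage–Mendelsohn decomposition [17]. We call the frames of these diagonal blocks *components*. The graph blocks of the components are the *cores*. Each core is again the frame of a square submatrix (Lemma 3). A core is *active* if it contains a source of its component.

Replace the entries of the matrix of a core by independent variables, positive in place of each $z_v$ and negative in place of each $-w_{uv}$. The core *passes* if:

- **(a)** all terms of its determinant have the same sign;
- **(b)** for any two interior buses $i\ne j$, all terms of the cofactors $\kappa_{ij}$ and $\kappa_{ji}$ have one common sign.

Here $\kappa_{ij}$ is the cofactor at the row of bus $i$ and the column of bus $j$.

**Theorem 2.** *Subject to Assumption 1 and $p=m$, the placement is robust if and only if a linkage exists and every active core of $X$ passes. This can be decided in time polynomial in $n$.*

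A sign pattern whose determinant has terms, all of one sign, is called sign-nonsingular. The algorithm of [15,16] recognizes such patterns in polynomial time, and (a) and (b) take polynomially many calls to it.

An algorithm of that strength is needed. Suppose that every bus is either a source or a sensor, and that the lines between the two kinds have the pattern $I+B$, where $B$ is the adjacency matrix of a strongly connected digraph. The placement is then robust exactly when the digraph has no directed cycle of even length.

## 4 Non-square case

Now let $p\ge m$. A linkage is again a family of $m$ disjoint paths from $S$ into $T$. It exists exactly when the columns of $X$ can be matched to distinct rows through nonzero entries. Without one, every $s$ is a zero.

### 4.1 Almost all parameter values

Suppose a linkage exists. For a set $U$ of columns of $X$, let $\Gamma(U)$ be the set of rows in which they have entries. Then $|\Gamma(U)|\ge|U|$, and by submodularity the sets giving equality are closed under union. The largest such set $U$ yields
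$$
X=\begin{bmatrix}X_0&*\\0&X_1\end{bmatrix},\qquad X_0=Z[\Gamma(U),U].\tag{2}
$$

This has a graph meaning. Let $\partial U$ be the set of buses outside $U$ and adjacent to it, so that $\Gamma(U)=(U\cup\partial U)\setminus S$. The set $\Sigma=\partial U\cup(S\setminus U)$ has exactly $m$ buses and meets every path from $S$ to $T$. Thus $X_0$ describes the network upstream of the last cut of size $m$, with the sensors moved back to that cut.

**Theorem 3.** *Subject to Assumption 1 and $p\ge m$, almost all parameter values give no unstable zero if and only if a linkage exists and every component of $X_0$ with an interior bus has only benign rings. Otherwise there is a zero with $\operatorname{Re}s>0$ on a nonempty open set of parameters. The condition can be decided in polynomial time.*

Generically, then, surplus sensors remove the zeros downstream of the cut and leave those upstream in place. This reduction parallels known results for structured systems [11], where the entries are independent. The location of the remaining zeros comes from Theorem 1.

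### 4.2 All parameter values

A *labeling* gives each bus either the label $0$ or a complex label of modulus one. It must satisfy three conditions:

- sensors have label $0$;
- some label is nonzero;
- at each bus outside $S$ with label $0$, some combination of the neighbors' labels with strictly positive coefficients vanishes.

The labeling is *sustained* if one of the following holds:

- **(R)** all labels are real, and each bus with a nonzero label is joined to a source by a path of constant label;
- **(C)** each bus with a nonzero label is reached from a source by a path of nonzero labels whose phase falls at every step by an angle in $(0,\pi)$.

**Theorem 4.** *Subject to Assumption 1, a placement is robust if and only if it has no sustained labeling. Deciding robustness is coNP-complete, even when every bus is either a source or a sensor.*

The hardness is essentially that found by Klee, Ladner and Manber [18] for rectangular sign patterns. We include a short reduction which uses only positive weights.

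## 5 Upshots

### 5.1 Pole locations

The poles of square SISE in Section 2 are the points $1/(1-hs)$ for zeros $s$, together with poles at the origin. The proof of Theorem 1 confines the oscillatory ones.

**Corollary 2.** *In a robust square placement, every non-real zero satisfies*
$$
\min_v\frac{D_v}{2M_v}\le-\operatorname{Re}s\le\max_v\frac{D_v}{2M_v}.
$$

*Proof.* Outside this strip, the numbers $\operatorname{Im}z_v=(2M_v\operatorname{Re}s+D_v)\operatorname{Im}s$ all have the same strict sign. The Appendix shows that $\det X\ne0$ in that event. □

This is the same strip which contains the oscillatory modes of the network itself.

### 5.2 Extension to other bus dynamics

Sufficiency in Theorem 1 uses two properties of the real rational functions $\zeta_v$. They are nonnegative for real $s\ge0$, and they have positive imaginary part when $\operatorname{Re}s\ge0$ and $\operatorname{Im}s>0$.

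Both properties hold for $\zeta_v=sH_v(s)$ whenever $H_v$ is real rational, and is analytic with positive real part on the closed right half-plane. On the axes this is immediate. In the open quadrant it follows from Brune's inequality $|\arg H_v(s)|\le\arg s$ [19], in which equality requires $H_v=cs$ or $c/s$.

So in a robust square placement, $X(s)$ stays nonsingular in the closed right half-plane when the buses are inertia-free droop loads or higher-order machines with such passive dynamics.

### 5.3 Sensor placement

Collocation, $T=S$, is always robust. So is any square placement with a unique linkage, since it has no ring. Corollary 1 shows how little meshing a single remote sensor can tolerate.

With a surplus sensor, meshing helps. If $\mathcal G$ is $(m+1)$-connected and $p>m$, then a linkage exists and $m$ buses cannot separate any other bus from the remaining sensors. So $U$ in (2) is empty, and every such placement is stable for almost all parameter values.

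## 6 Conclusion

The stability conditions of [1] have been turned into exact conditions on the graph of a swing network. The estimator still needs the current parameter values; it is the placement which is independent of them. We have not treated lossy lines, large-signal behavior, or the additional zeros created by zero-order-hold sampling.

## 7 Appendix

### Preliminaries

Fix a square submatrix $Y=Z[\mathcal R,\mathcal C]$ with $\mathcal R\ne V$. Let $\mathcal I$ be the interior of its frame, and put $f=\det Y$.

Form the bipartite graph $\mathcal B$ with nodes $r_v$ for $v\in\mathcal R$, nodes $c_v$ for $v\in\mathcal C$, and one edge for each nonzero entry. We call $c_ur_v$ the *arc* $u\to v$ when $u\neq v$, and $c_vr_v$ the *loop* at $v$.

The arcs of a perfect matching form a linkage and some directed cycles of length at least two. The remaining buses carry loops. We identify a linkage with the corresponding perfect matching without cycles. Collecting terms gives the standard expansion
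$$
f=\pm\sum_P\operatorname{sgn}(P)\,w(P)\,\det Z[\mathcal I\setminus P],\tag{3}
$$
where $P$ runs over linkages and $w(P)$ is the product of the line weights of $P$.

To check the signs, close the paths with a fixed bijection from sensors to sources. A resulting cycle with $k$ paths and $\ell$ arcs has permutation sign $(-1)^{k+\ell-1}$, and its entries contribute $(-1)^\ell$. Terms of $f$ with the same monomial in $(z,w)$ differ only by reversal of cycles, so they never cancel.

For a perfect matching $N$, let $\mathcal D_N$ be the digraph whose nodes are the edges of $N$. Each edge $c_ur_v$ outside $N$ gives a directed edge from the node covering $c_u$ to the node covering $r_v$. We use the following facts [17].

- Directed cycles of $\mathcal D_N$ are the $N$-alternating cycles of $\mathcal B$.
- Strong components of $\mathcal D_N$ are the components of $Y$.
- In a fully indecomposable matrix, every nonzero entry lies in a perfect matching and every cofactor has a term.

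Call a frame *good* if it has a linkage, all its linkages have the same sign, and $f\ne0$ whenever all $w_{uv}>0$ on lines and all $\operatorname{Im}z_v>0$. A frame without sources is good, because $\operatorname{Im}(\theta^*Y\theta)=\sum_v\operatorname{Im}z_v\,|\theta_v|^2$.

If the frame is good, then
$$
Y(s)\text{ is nonsingular for }\operatorname{Re}s\ge0\text{ and all parameter values.}\tag{4}
$$
For $\operatorname{Im}s>0$ this holds because all $\operatorname{Im}z_v>0$, and conjugation covers $\operatorname{Im}s<0$. For real $s\ge0$, proper principal submatrices of $Z(s)$ are positive definite, since $\mathcal G$ is connected. So all terms of (3) have the same strict sign.

### Proof of Theorems 1 and 2

**Lemma 2.** *Suppose the frame has a non-benign ring. For any inertias and dampings, some positive weights give $f(s)=0$ with $\operatorname{Re}s>0$. If the ring has odd order, this happens on an open set of parameters.*

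*Proof.* If the order is even, the ring gives linkages $P,Q$ of opposite sign. Fix $s=1$. Put weight $1$ on $P$ and weight $\epsilon$ on all other lines. As $\epsilon\to0$, only $P$ survives in (3). The same can be done for $Q$. So $f(1)$ takes both signs on the connected set of positive weights, and it vanishes somewhere.

Now let the order $q$ be odd, with, say, $b\ge2$ unmarked blue buses. First let all weights off the ring vanish. The ring contains just its two linkages. By (3), $f$ is a nonzero polynomial times
$$
w_{\rm red}\,\Delta_{\rm blue}(s)+w_{\rm blue}\,\Delta_{\rm red}(s).\tag{5}
$$
Here $w_{\rm red}$ is the product of the red weights, $\Delta_{\rm red}$ is the principal minor of $Z$ on the unmarked red buses, and likewise for blue.

Give weight $1$ to the blue segments and to the paths. On each red segment give one line weight $\epsilon$ and the others weight $\Lambda$. If there are $k$ unmarked red buses, then $w_{\rm red}=\epsilon^q\Lambda^k$. The lines of weight $\Lambda$ form a forest tying each of these buses to one marked bus, so $\Lambda^{-k}\Delta_{\rm red}\to1$ as $\Lambda\to\infty$. Thus (5), divided by $\Lambda^k$, tends to
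$$
\epsilon^q\Delta_{\rm blue}(s)+1.
$$

The polynomial $\Delta_{\rm blue}$ has degree $2b$ and a positive leading coefficient. For small $\epsilon$ the limit therefore has a root with argument near $\pi/(2b)\le\pi/4$. By Rouché's theorem, a root in the open right half-plane survives for large finite $\Lambda$. It then survives all sufficiently small changes of the parameters, including those which make the remaining weights positive. □

**Lemma 3.** *Suppose the frame has a linkage. Each core is the frame of a fully indecomposable square submatrix. Each ring of a core extends to a ring of the frame with the same cycle and marks. If all cores are good, so is the frame.*

*Proof.* We first pass to components and then split at cut vertices.

*Components.* The determinant is, up to a fixed sign, the product of the determinants of the components. A linkage restricts to a linkage of each component. So goodness passes from the components to the frame.

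A directed cycle in a perfect matching forms, with the loops on its buses, one alternating cycle. It therefore lies in the interior of one component. Consequently any choice of linkages of the components combines to a linkage $P$ of the frame.

Along a path of $P$, the loops give directed edges of $\mathcal D_P$ from each arc to the preceding one. So the arcs of this path which belong to a given component are consecutive. Distinct paths in a component thus lie on distinct paths of $P$. Prolonging them along $P$ extends any ring of that component.

*Cut vertices.* Let the frame be fully indecomposable, and let a cut vertex $v$ divide it into sides $V_1,V_2$ with $V_1\cap V_2=\{v\}$.

Suppose $v$ were a source or a sensor. A linkage $P$ would use it on one side only, say $V_1$. The nodes of $\mathcal D_P$ belonging to $V_2\setminus\{v\}$ would then have no edges to the other nodes, or none from them. This contradicts strong connectivity, so $v$ is interior.

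The loop at $v$ lies in a perfect matching, so some linkage $P$ avoids $v$. Each side therefore has as many sources as sensors. A directed path of $\mathcal D_P$ between nodes of one side cannot leave that side, since it would pass through $v$ twice. So both sides are fully indecomposable. A ring of one side extends by the paths of $P$ on the other.

Suppose both sides are good. By counting sources and sensors, no path of a linkage crosses from one side to the other. Hence all linkages of the frame have the same sign.

Let $Y_k$ be the matrix of side $k$, and let $Y_k'$ be this matrix without row and column $v$. For fixed $w$, $\det Y'_k$ is not identically zero, as (3) shows at large real $z$. It is the limit of $\pm\det Y_k/z_v$ as $z_v\to i\infty$. By Hurwitz's theorem it does not vanish when all $\operatorname{Im}z_u>0$. Schur complements give
$$
\det Y_k=\pm(z_v-\sigma_k)\det Y_k',\qquad f=\pm(z_v-\sigma_1-\sigma_2)\det Y_1'\det Y_2',
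$$
with $\sigma_k$ independent of $z_v$. Goodness of side $k$ forces $\operatorname{Im}\sigma_k\le0$. Hence $f\ne0$.

Repeated splitting ends at the cores. □

**Lemma 4.** *Any two linkages $P,Q$ of a frame are joined by a sequence of linkages inside $P\cup Q$ in which consecutive members are the two linkages of a ring.*

*Proof.* Let $P\neq Q$, and let $\pi$ be a path of $P$ which is not a path of $Q$. Starting at its sensor, follow $P$ and $Q$ backward to the first bus $b(\pi)$ at which their predecessors differ. Continue backward along $Q$ until it next meets $P$, say at a bus $a$ on the path $\pi'$.

The arc of $Q$ leaving $a$ is not in $P$. So $\pi'$ is not a path of $Q$, and $a$ strictly precedes $b(\pi')$ on $\pi'$.

The map $\pi\mapsto\pi'$ has a cycle. On the paths of that cycle, take the portions from $a$ to $b(\pi')$ as red segments, and the portions of $Q$ just traversed as blue segments. With the rest of $P$ they form a ring. Its linkages are $P$ and some $P'\subset P\cup Q$.

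The blue segments lie in $Q$, which contains no cycle. So some red line is not in $Q$, and $P'\cup Q$ has fewer lines than $P\cup Q$. Induction completes the proof. □

If all rings are benign, Lemma 4 has two consequences.

- **(I)** All linkages have the same sign.
- **(II)** No line of a linkage $Q$ has both ends off another linkage $P$.

For (II), the two ends would be interior buses of degree two in $P\cup Q$. Every linkage inside $P\cup Q$ would contain both or neither. Some ring in the sequence would then have both as unmarked buses of one color.

Call two perfect matchings an *offending pair* if their symmetric difference is a single cycle and one of them has at least two loops on that cycle.

**Lemma 5.** *An active core with only benign rings satisfies (a) and has no offending pair.*

*Proof. Step 1: every perfect matching is a linkage.* Suppose not. Then some linkage misses two adjacent buses. Choose a linkage $P$ and a connected set $K$ of buses off $P$ with $|K|$ as large as possible, so that $|K|\ge2$. Identify the buses of $K$ with their loops in $\mathcal D_P$.

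We claim that some directed path of $\mathcal D_P$ leaves $K$ at a node $k$ and first returns at a node $k'\ne k$.

Suppose there is none. By strong connectivity, each node outside $K$ then has a single *anchor* in $K$. This is the last node of $K$ on every path from $K$ to it, and the first on every path from it to $K$. Adjacent nodes outside $K$ have the same anchor, and a node adjacent to $k\in K$ has anchor $k$.

Consecutive arcs of $P$ are adjacent in $\mathcal D_P$, so every bus outside $K$ inherits one anchor. Every line of the frame supplies an edge of $\mathcal B$. Hence a line with an end outside $K$ leads either to a bus with the same anchor or to that anchor. The anchor of a source therefore separates it from the rest of $K$. A core has no cut vertex, so the claim follows.

Close the directed path by a path in $K$ from $k'$ to $k$, and exchange $P$ along the resulting alternating cycle. The new matching contains the arcs of that path in $K$, an arc from $k$ to a bus $u\notin K$, and the loops on the rest of $K$. Let $Q$ be its linkage.

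If the path in $K$ belongs to $Q$, then (II) is violated. Otherwise it lies, together with $u$, on a directed cycle of the matching. Then $Q$ misses the connected set $K\cup\{u\}$, contrary to the choice of $K$.

So every perfect matching is a linkage, and (a) follows from (I) and the sign calculation in (3).

*Step 2: there is no offending pair.* Take an offending pair $P,Q$ with as few arcs in $P\cup Q$ as possible. Let $\gamma$ be its cycle, and let $P$ have loops $i,j$ on $\gamma$. The buses and arcs common to $P$ and $Q$ form disjoint directed paths, which we call *pieces*.

Suppose that every piece begins at a source or ends at a sensor. The remaining portions of $P$ and $Q$ then run from the ends of pieces of the first kind to the starts of pieces of the second kind. They form one cycle of the graph, because $\gamma$ is one cycle. Together with the pieces this is a ring, in which $i,j$ are unmarked buses of one color. That is impossible.

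So some piece runs from a non-source $u$ to a non-sensor $v$, possibly with $u=v$. The nodes $r_u$ and $c_v$ lie on $\gamma$ and cut it into two paths of odd length. One, $\gamma_P$, begins and ends with edges of $P$. The other, $\gamma_Q$, begins and ends with edges of $Q$. Form a perfect matching $N$ from:

- the edges of $Q$ on $\gamma_P$ and the edges of $P$ on $\gamma_Q$;
- the loops on the buses of the piece;
- the remaining common edges.

The matching $N$ differs from $P$ on a single cycle containing $\gamma_P$, and from $Q$ on a single cycle containing $\gamma_Q$. Each of $P\cup N$ and $Q\cup N$ has fewer arcs than $P\cup Q$, since each omits one of the two arcs into $u$.

If $i$ and $j$ both lie on $\gamma_P$, then $P,N$ is offending. Otherwise one of them lies on $\gamma_Q$. That loop and the loop at $u$ both belong to $N$, so $Q,N$ is offending. Either case contradicts minimality. □

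The next two lemmas use the superposition of two matchings, a device familiar from the monomer–dimer theory of Heilmann and Lieb [20]. Subject to (a), $f=\pm F$, where $F$ is the sum over perfect matchings of the product of their edge weights. Arcs carry their positive weights and loops carry the $z_v$.

**Lemma 6.** *A core satisfying (a) satisfies (b) if and only if it has no offending pair.*

*Proof.* Give all edges independent weights. For interior $i\ne j$, write
$$
F=F_{00}+z_iF_{10}+z_jF_{01}+z_iz_jF_{11}.
$$
Jacobi's identity for cofactors reads
$$
\kappa_{ij}\kappa_{ji}=F_{10}F_{01}-F_{11}F_{00}.\tag{6}
$$

Both products on the right count pairs of matchings. Pairs in which the loops $i,j$ lie on different cycles of the symmetric difference cancel, by exchanging the matchings along the cycle through $j$.

In each remaining pair one cycle contains both loops. The contribution is positive if the loops belong to different matchings, and negative if they belong to the same one. The monomial determines the cycle and hence which case holds. So (6) has a negative coefficient exactly when some offending pair has the loops $i,j$ on its cycle and in one matching.

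There is no cancellation in the product on the left. Indeed, two factorizations of a monomial into a term of $\kappa_{ij}$ and a term of $\kappa_{ji}$ differ by exchanges along cycles. Each exchange multiplies both signs by the same factor. Both cofactors have terms. Hence their product has no negative coefficient exactly when all their terms have one common sign. □

**Lemma 7.** *Let a bipartite graph, some of whose edges are designated as loops, have a perfect matching and no offending pair. If the loops have weights with positive imaginary part and the other edges have positive weights, then $F\ne0$.*

*Proof.* We use induction on the number of loops. With none, $F>0$. Otherwise fix a loop $i$ and write $F=z_iF_1+F_0$. If no perfect matching contains this loop, delete it and apply induction. If one does, induction applied to the graph without its two ends gives $F_1\ne0$.

Expand $F_0\overline{F_1}$ over pairs of matchings, and group them by the cycle $\gamma$ through loop $i$ in their symmetric difference. Off $\gamma$ the two matchings are unconstrained. Thus
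$$
F_0\overline{F_1}=\sum_\gamma \omega_\gamma\,|F_\gamma|^2,
$$
where $F_\gamma$ is the matching sum of the graph without the nodes of $\gamma$, and $\omega_\gamma$ is the contribution of the edges of $\gamma$ other than $i$.

Each cycle in this sum is the symmetric difference of two perfect matchings. As they do not offend, the one containing $i$ has no other loop on $\gamma$, and the other has at most one. So $\omega_\gamma$ is a positive number or a positive multiple of some $z_j$. Therefore
$$
\operatorname{Im}(F\overline{F_1})\ge\operatorname{Im}z_i\,|F_1|^2>0.\qquad\square
$$

We now assemble the lemmas for any frame with a linkage.

1. If all its rings are benign, then all its active cores pass, by Lemmas 3, 5 and 6.
2. If all active cores pass, then the frame is good, by Lemmas 6, 7 and 3.
3. If the frame is good, then (4) holds.
4. If, for even one choice of inertias and dampings, no positive weights give a root of $f$ with $\operatorname{Re}s>0$, then all rings are benign, by Lemma 2.

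So these properties are equivalent. Without a linkage, $f$ vanishes identically. Taking $Y=X$ proves Theorem 1 and the criterion in Theorem 2.

The cores are found from one maximum matching, its strong components and their graph blocks. Condition (a) is one sign-nonsingularity test. For each pair $i,j$, condition (b) takes two such tests and a comparison of one term from each cofactor. By [15], the total time is polynomial. □

### Proof of Corollary 1

All rings have order one, and their cycles lie in the blocks named. Inspection shows that the listed blocks carry only benign rings.

Conversely, by Menger's theorem every cycle in such a block carries a ring. So robustness excludes cycles longer than four, and requires the marks on each four-cycle to be opposite. The 2-connected graphs with no cycle longer than four are $K_3$, $K_4$, and $K_{2,k}$, $k\geq2$, with or without the line between its two hubs. This follows by adding paths to a longest cycle.

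The triangle is on the list. In $K_4$, or when just one of $a,b$ is a hub, some four-cycle has $a$ adjacent to $b$. If neither is a hub and $k\ge3$, a four-cycle through $a$ which avoids $b$ can be marked at $a$ and at an adjacent hub. The remaining cases are on the list. □

### Proof of Theorem 3

Without a linkage every $s$ is a zero, so assume one exists.

*The point $s=0$.* Extend a linkage to a spanning forest with one path in each tree. Give the forest unit weights and all other lines weight zero. If $X(0)\theta=0$, the injection at the single source of each tree vanishes, since the injections in a tree sum to zero. So $\theta$ is constant on each tree, and it is zero because each tree contains a sensor. Some maximal minor of $X(0)$ is therefore a nonzero polynomial in $w$. For almost all $w$, $s=0$ is not a zero.

*The block $X_1$.* Suppose $X_1$ has columns. By maximality of $U$, each nonempty set of them meets strictly more rows of $X_1$ than it has members. By Hall's theorem, for each row there is a nonzero maximal minor which avoids that row. So for each $v$ some nonzero maximal minor is free of $z_v$.

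For almost all $w$, these minors have no common factor in $\mathbb C[z]$, and their common zero set has codimension at least two. For each $s\ne0$, the map $(M,D)\mapsto z$ is affine and onto. The triples $(M,D,s)\in\mathbb C^{2n}\times(\mathbb C\setminus\{0\})$ at which $X_1$ loses rank therefore form a set of dimension at most $2n-1$. Its projection to $(M,D)$ lies in a hypersurface.

By Fubini's theorem, for almost all parameter values every zero of $X$ is a zero of $X_0$. By (2), a zero of $X_0$ is always a zero of $X$.

*The block $X_0$.* A component without interior buses has a determinant which is a nonzero polynomial in $w$ alone. It contributes no zeros for almost all $w$. A component with only benign rings satisfies (4). This proves sufficiency.

For necessity, take a component with an interior bus and a non-benign ring. If the ring has odd order, Lemma 2 applies. Suppose it has even order.

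We first show that the determinant $f(z,w)$ of the component is irreducible, adapting the classical argument for independent entries [17]. For each bus $v$, grade the variables by giving $z_v$ degree two, the weights of lines at $v$ degree one, and all others degree zero. Then $f$ is homogeneous of degree two at each interior bus, and of degree one at each source and sensor. Its factors are homogeneous too.

Every variable of the component occurs in $f$. In a factorization, the factor containing $z_v$ takes the whole degree at an interior bus $v$. At a source or sensor, one factor takes the single degree. So each bus belongs to one factor, and both ends of a line belong to the factor containing its weight. The component is connected, so one factor is constant.

Substitute $z_v=\zeta_v+\sum_uw_{uv}$, which preserves irreducibility, and write
$$
f=\sum_{J\subseteq\mathcal I}f_J(w)\prod_{v\in J}\zeta_v.
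$$
Since $f$ involves some $\zeta_v$, the $f_J$ have no common factor. Their common zero set has codimension at least two, so its complement among the positive weights is connected.

The proof of Lemma 2, with all $\zeta_v(1)=1$, shows that $\sum_Jf_J$ takes both signs on this complement. At a point where the sum vanishes, two of the $f_J$ have opposite signs. Perturb $w$ so that this persists and $f_\emptyset(w)\ne0$, which the first part of the proof allows.

Some $f_J$ now has sign opposite to $f_\emptyset$. Take $M_v=D_v$ large on $J$, and then sufficiently small elsewhere. Then $f(0)$ and $f(1)$ have opposite signs. This is an open condition, and it gives a zero in $(0,1)$.

Finally, (2) is computed from a maximum matching, and the components are tested as in Theorem 2. □

### Proof of Theorem 4

*From a zero to a labeling.* Let $X(s)\theta=0$ with $\theta\ne0$ and $\operatorname{Re}s\ge0$. Extend $\theta$ by zero on $T$, and label each bus with $\theta_v\neq0$ by $\theta_v/|\theta_v|$. The rows at buses with $\theta_v=0$ show that this is a labeling.

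If $s$ is real, take $\theta$ real. Suppose a connected component $K$ of $\{\theta>0\}$ contains no source. Summing its rows gives
$$
\sum_{v\in K}\zeta_v\theta_v+\sum_{v\in K,\,u\notin K}w_{uv}(\theta_v-\theta_u)=0.
$$
The first sum is nonnegative and the second is positive, which is impossible. The same applies to $-\theta$. So (R) holds.

Otherwise we may take $\operatorname{Im}s>0$. Let $K$ be the set of buses with nonzero labels which are not reached as in (C). It contains no source. Multiplying its rows by $\bar\theta_v$ and summing gives the power balance
$$
\sum_{v\in K}\operatorname{Im}\zeta_v\,|\theta_v|^2=\sum_{v\in K,\,u\notin K}w_{uv}\operatorname{Im}(\theta_u\bar\theta_v)\le0.
$$
So $K$ is empty and (C) holds.

*From a labeling to a zero.* Span the buses with nonzero labels by a forest of sustaining paths, rooted at the sources among them. In case (C), let $\theta_v$ be the label. In case (R), let it be $2^{-k}$ times the label, where $k$ is the depth of $v$.

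Give weight $\epsilon^k$ to each forest line entering depth $k$. Give the other lines weights of order $\epsilon^n$, with ratios chosen to make the rows at buses outside $S$ with label $0$ vanish. The remaining rows of $X\theta$ vanish if
$$
\zeta_v=\sum_uw_{uv}(\theta_u/\theta_v-1).
$$
For small $\epsilon$, the term from the parent of $v$ dominates.

In case (R), $\zeta_v>0$, which is realized at $s=1$. In case (C), $\operatorname{Re}\zeta_v<0<\operatorname{Im}\zeta_v$. Choose $\arg s$ slightly below $\pi/2$. Then each $\zeta_v$ lies in the open cone generated by $s$ and $s^2$, which determines $M_v,D_v>0$. In both cases there is a zero with $\operatorname{Re}s>0$.

*Complexity.* By Stiemke's lemma, a family of labels has a vanishing combination with strictly positive coefficients unless some closed half-plane bounded by a line through the origin contains them all, with at least one in its interior. So all conditions on a sustained labeling depend only on the cyclic order of the nonzero labels and their negatives, ties included. The nonzero labels may therefore be taken to be $2n$-th roots of unity. This is a polynomially checkable certificate of non-robustness.

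For hardness we use the NP-complete set splitting problem [21]: given a family of nonempty subsets of a finite set, can the elements be colored in two colors so that no member of the family is monochromatic?

Create two sources $a,a'$ for each element $a$. Create one sensor adjacent to exactly the buses of each of the following sets:

- each member of the given family;
- each pair $\{a,a'\}$;
- each triple $\{a,b,b'\}$ with $a\ne b$.

The graph is connected and $X$ is a constant real matrix. It has a nontrivial kernel for some positive weights exactly when there is a nonzero vector in $\{0,\pm1\}^S$ on which each listed set either vanishes or takes both signs.

The pairs force $a'$ to be opposite to $a$. The triples then force every entry to be nonzero, and impose nothing further. So the placement fails to be robust exactly when the family can be split. □
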